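# Universally consistent bootstrap weights for minimizers of convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized bootstrap for the minimizer of a convex U-statistic of degree $m$ puts a random non-negative weight on each $m$-subset of the sample. We determine all data-independent weight arrays for which it is consistent in every problem with a square integrable subgradient and a positive definite Hessian at the minimizer. No exchangeability or moment condition on the weights is assumed. Among exchangeable arrays we also determine those that are almost surely consistent in every such problem. The extra condition is a series test, which Efron's weights fail. If the population criterion is twice continuously differentiable near its minimizer, the series test is not needed, and two moments of the subgradient suffice for almost sure consistency.

*MSC:* primary 62G09; secondary 62G20; 62F12; 60F15

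*Keywords:* Generalized bootstrap; $M_m$ estimators; U-statistics; Universal consistency; Strong consistency; Incomplete designs

## 1. Introduction

Let $Z_1,Z_2,\ldots$ be i.i.d. with values in a measurable space $\mathcal Z$, and fix $m\ge1$. Let $f(a,z)$, $a\in\mathbb R^d$, $z\in\mathcal Z^m$, be measurable, convex in $a$, and symmetric in the components of $z$. The letters $s,t$ denote $m$-subsets of $\{1,\ldots,n\}$. Write $N=\binom nm$, $Z_s=(Z_i)_{i\in s}$, and

$$Q(a)=Ef(a,Z_1,\ldots,Z_m),\qquad Q_n(a)=N^{-1}\sum_s f(a,Z_s). \tag{1.1}$$

A minimizer $a_n$ of $Q_n$ is an $M_m$ estimator of the minimizer $a_*$ of $Q$. Examples include U-statistics, U-quantiles, the Hodges–Lehmann estimator, the spatial and Oja medians, and regression quantiles.

Let $g(a,z)$ be a measurable subgradient of $f(\cdot,z)$, symmetric in $z$, and let $H$ be the Hessian of $Q$ at $a_*$. Put $S_n=N^{-1}\sum_s g(a_*,Z_s)$ and $g_1(z)=Eg(a_*,z,Z_2,\ldots,Z_m)$, and let $\Sigma$ be the dispersion matrix of $g_1(Z_1)$.

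**Theorem 1.1** (Haberman, 1989; Niemiro, 1992; Bose, 1998). *Under conditions* (A1)–(A5) *of Section 2,*

$$n^{1/2}(a_n-a_*)=-n^{1/2}H^{-1}S_n+o_P(1). \tag{1.2}$$

*Hence the left side converges in law to $N(0,V)$, where $V=m^2H^{-1}\Sigma H^{-1}$.*

To estimate this law, Bose and Chatterjee (2003) draw non-negative weights $w_s$, independent of the data, and compute a minimizer $a_{nB}$ of

$$Q_{nB}(a)=\sum_s w_s f(a,Z_s). \tag{1.3}$$

Their framework is unusual in that each *subset* has its own weight, which need not be built from weights on the observations. They give sufficient conditions on the moments and correlations of the array for consistency in probability, and they single out two families, the product weights and the additive weights.

This paper asks for the whole class: *which arrays work for every convex problem?* The question is the bootstrap counterpart of the one Stone (1977) answered for local averaging in regression. We treat both convergence in probability and almost sure convergence, with $m$ and $d$ fixed.

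Theorem 2.1 gives four conditions that are necessary and sufficient for consistency in probability. Three concern the total weights of single observations. The only condition on the rest of the array says that two subsets drawn independently from $w$, if they meet, must with probability tending to one meet in exactly one index.

Theorem 2.2 gives the corresponding almost sure characterization for exchangeable arrays. Under (A1)–(A5) alone, the resampling variance has to exceed the sampling variance by an unbounded factor. If this factor is monotone in $n$, the exact order required is $\log\log n$.

Theorem 2.3 shows that this requirement disappears when $Q$ is $C^2$ near $a_*$. No moment beyond the second, entropy condition, or rate of $L^2$ continuity of $g$ is assumed. The main step is an almost sure bound on the non-linear part of $Q_n$ (Lemma A.5).

Sufficient conditions on exchangeable weights are due to Mason and Newton (1992) and Præstgaard and Wellner (1993) for $m=1$. For $m\ge2$ see Hušková and Janssen (1993), Bose and Chatterjee (2018), and Han (2022), who treats minimizers of U-processes with product weights. The converse theorem of Giné and Zinn (1989) concerns the law of the data, with the weights fixed.

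Two of our conditions have the form of the Diaconis–Freedman (1984) conditions for Gaussian projections, whose necessity in that setting was shown by Dümbgen and Del Conte-Zerial (2013). The use of two independent replicates goes back to Hoeffding (1952). The role of overlaps is familiar from incomplete U-statistics (Blom, 1976; Janson, 1984).

Almost sure bootstrap theorems were proved by Bickel and Freedman (1981) for quantiles, and by Arcones and Giné (1992) for M-estimators under empirical process hypotheses. The usual almost sure delta method asks for more than differentiability at one point (van der Vaart and Wellner, 1996, Section 3.9). A $\log\log n$ threshold also appears in Arcones and Giné (1989), where it is caused by infinite variance. We know of no earlier characterization of the consistent arrays, in either mode of convergence.

The characterization also bears on computation. For weights of mean one, the variance condition of Bose and Chatterjee (2003) forces more than $n^{m-1}$ non-zero weights on average, for large $n$. Corollary 2.2 shows that the exact requirement for a regular design with no repeated pairs, occupying at most a fixed fraction of the sample, is that its degree tend to infinity.

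## 2. Characterization of consistent weights

A *problem* is a choice of $d$, $\mathcal Z$, the law of $Z_1$, and $f$, for the given $m$, that satisfies the following conditions.

(A1) $f(\cdot,z)$ is convex for each $z$.

(A2) $Q(a)$ is finite for all $a$.

(A3) $Q$ has a unique minimizer $a_*$.

(A4) $E|g(a,Z_1,\ldots,Z_m)|^2<\infty$ for $a$ in a neighborhood of $a_*$.

(A5) $Q$ is twice differentiable at $a_*$, and $H$ is positive definite.

Multiplying (1.3) by a positive number does not change its minimizers, so we normalize the weights by $\sum_s w_s=1$. A *scheme* is a sequence of such random arrays $w=w^{(n)}$, independent of the data, together with constants $\rho_n>0$. It is *exchangeable* if the law of $w$ is invariant under permutations of $\{1,\ldots,n\}$.

Let $P_B$ denote probability given the data. A scheme is *consistent* for a problem if the $P_B$-law of $\rho_n^{-1}(a_{nB}-a_n)$ converges weakly to $N(0,V)$ in probability. It is *strongly consistent* if the convergence is almost sure. Minimizers are arbitrary measurable selections, given any value when none exists. We add the word *universally* when the property holds for every problem.

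Define

$$x_i=\frac1m\sum_{s\ni i}w_s-\frac1n,\qquad \omega_j=\sum_{|s\cap t|=j}w_sw_t,\qquad \omega_*=\sum_{j\ge2}\omega_j, \tag{2.1}$$

where the middle sum is over ordered pairs $(s,t)$. Let $|x|$ be the Euclidean norm of $x=(x_1,\ldots,x_n)$, and let $x'$ be an independent copy of $x$. Consider the following conditions.

(W1) $|x|/\rho_n\to1$ and $\max_i|x_i|/\rho_n\to0$ in probability.

(W2) $\langle x,x'\rangle/\rho_n^2\to0$ in probability.

(W3) $\omega_*/\rho_n^2\to0$ in probability.

(W4) $\liminf_n n\rho_n^2>0$.

**Theorem 2.1.** *A scheme is universally consistent if and only if it satisfies* (W1)–(W4). *In that case, in every problem,*

$$\rho_n^{-1}(a_{nB}-a_n)=-mH^{-1}\rho_n^{-1}\sum_{i=1}^n x_ig_1(Z_i)+o_P(1). \tag{2.2}$$

All proofs are in the appendix. Necessity uses only one-dimensional problems with $V=1$.

**Remark 2.1.** Condition (W3) is void for $m=1$. Given (W1) and (W4), it is equivalent to $\omega_*/(1-\omega_0)\to0$ in probability, which is the form stated in the introduction. No upper bound on $\rho_n$ is listed because (W1) forces $\rho_n\to0$. For exchangeable schemes (W1) implies (W2), since randomly permuting $x$ gives $\langle x,x'\rangle$ the conditional second moment $|x|^2|x'|^2/(n-1)$.

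**Remark 2.2.** Let $m\ge2$ and give the subsets independent standard exponential weights. These satisfy conditions (2.5)–(2.7) of Bose and Chatterjee (2003). After normalization, however, $E|x|^2\le1/N$ and $\omega_*\ge\sum_s w_s^2\ge1/N$. So no choice of $\rho_n$ makes this array universally consistent.

For almost sure convergence put $\beta_k=\min\{n\rho_n^2:2^k\le n<2^{k+1}\}$. The following condition implies (W4).

(W5) $\sum_k\exp(-C\beta_k)<\infty$ for some $C<\infty$.

**Theorem 2.2.** *An exchangeable scheme is universally strongly consistent if and only if it satisfies* (W1), (W3) *and* (W5).

**Remark 2.3.** If $n\rho_n^2$ is non-decreasing, then (W5) is equivalent to $\liminf n\rho_n^2/\log\log n>0$. Indeed, convergence of a series with non-increasing terms gives $ke^{-C\beta_k}\to0$, and the converse is immediate. Efron's bootstrap and the Bayesian bootstrap have $\rho_n=n^{-1/2}$. For these schemes, "in probability" therefore cannot be replaced by "almost surely" in the consistency theorem of Bose and Chatterjee (2003).

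A little more smoothness of $Q$ removes the obstruction.

**Theorem 2.3.** *Assume* (A1)–(A5), *and suppose $Q$ is twice continuously differentiable near $a_*$. Then every exchangeable scheme satisfying* (W1), (W3) *and* (W4) *is strongly consistent for this problem. If in addition the Hessian of $Q$ is Hölder continuous at $a_*$, the remainder in* (1.2) *tends to zero almost surely.*

**Remark 2.4.** Smoothness is required only of $Q$, not of $f$. For $m=1$ the moment condition cannot be weakened, since Efron's bootstrap for the mean is strongly consistent only if the variance is finite (Giné and Zinn, 1989). The almost sure representations of Niemiro (1992) and Bose (1998) have smaller remainders, but they assume higher moments and a rate of $L^2$ continuity of $g$.

We now apply the criteria, first to arrays built from weights on the observations.

**Corollary 2.1.** *Let $q=(q_1,\ldots,q_n)$ be a random probability vector which, with the constants $\rho_n$, satisfies* (W1)–(W4) *for degree one. Then for every $m$ the following schemes satisfy* (W1)–(W4):

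(a) *$w_s\propto\prod_{i\in s}q_i$, with constants $\rho_n$ (use equal weights if all the products vanish);*

(b) *$w_s\propto\sum_{i\in s}q_i$, with constants $\rho_n/m$.*

The vector $q$ need not be exchangeable. For example, it may be uniform on one of $G_n$ fixed disjoint blocks of size $K_n$, chosen at random, where $G_n,K_n\to\infty$ and $\rho_n=K_n^{-1/2}$.

**Corollary 2.2.** *Let $m\ge2$.*

(a) *In a universally consistent scheme, the largest number of positively weighted subsets containing one index tends to infinity in probability.*

(b) *Take a family of $m$-subsets of a set of $K=K_n<n$ indices, in which each index lies in exactly $\Delta=\Delta_n\ge1$ subsets and two subsets share at most one index. Relabel $\{1,\ldots,n\}$ at random and give the members of the family equal weights. This array is universally consistent for some constants $\rho_n$ if and only if $\Delta_n\to\infty$ and $\limsup K_n/n<1$. One may then take $\rho_n^2=1/K_n-1/n$.*

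Such families are easy to construct. For a prime $p\ge\max(m,\Delta)$, take the subsets $\{(i,u+iv):0\le i<m\}$ of $\{0,\ldots,m-1\}\times\mathbb Z_p$, where $u\in\mathbb Z_p$ and $0\le v<\Delta$. With $K\sim n/2$ we get $\rho_n\sim n^{-1/2}$, so the replicates need no rescaling. Each replicate then uses about $n\Delta/(2m)$ subsets, and $\Delta$ may grow arbitrarily slowly.

## Appendix A. Proofs of theorems

We take $a_*=0$ and $Q(0)=0$, and write $\rho=\rho_n$, $y=x/\rho$ and $g_0(z)=g(0,z)$. For a symmetric kernel $Y$ let $U_n(Y)=N^{-1}\sum_sY(Z_s)$. If $Y$ is integrable, then $U_n(Y)$ is a reverse martingale and converges to $EY$ almost surely (Serfling, 1980, Chapter 5). The constants $C,c>0$ may change from line to line.

The function

$$D(a,z)=f(a,z)-f(0,z)-a^{\mathrm T}g_0(z)$$

is convex in $a$, and $0\le D(a,z)\le a^{\mathrm T}\{g(a,z)-g_0(z)\}$. Since $Q(a)=O(|a|^2)$, the lower bound gives $Eg_0=0$. Hence $ED(a,\cdot)=Q(a)$. Put

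$$L_r(z)=r^{-1}\sum_{v\in\{-1,1\}^d}D(2rv,z).$$

By convexity, $L_r$ is non-decreasing in $r$, and $0\le D\le rL_r$ on the ball of radius $2r$. So for some $r_0,C_0>0$ and all $r\le r_0$,

$$|D(a,z)-D(a',z)|\le L_r(z)|a-a'|\quad(|a|,|a'|\le r),\qquad EL_r\le C_0r,\qquad EL_{r_0}^2<\infty. \tag{A.1}$$

It follows that $L_r\downarrow0$ almost surely as $r\downarrow0$, and hence $EL_r^2\to0$.

Write $g_0(Z_s)=\sum_{i\in s}g_1(Z_i)+g_2(Z_s)$. The kernel $g_2$ has conditional mean zero given any one of its arguments. Define

$$T_n=\rho^{-1}\sum_s(w_s-N^{-1})g_0(Z_s)=m\sum_iy_ig_1(Z_i)+\rho^{-1}\sum_s(w_s-N^{-1})g_2(Z_s). \tag{A.2}$$

We need two facts about the weights. First, $\sum_i|x_i|\le2$ gives $\rho|y|^2\le2\max_i|y_i|$. Thus (W1) implies $\rho\to0$. Second,

$$1-\omega_0\le\sum_jj\omega_j=\sum_i\Big(\sum_{s\ni i}w_s\Big)^2=m^2(|x|^2+n^{-1}).$$

The uniform array $w_s=1/N$ has $x=0$ and $\omega_*=O(n^{-2})$. Under (W1), (W3) and (W4), both $w$ and the uniform array therefore satisfy

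$$1-\omega_0=O_P(\rho^2),\qquad\omega_*=o_P(\rho^2). \tag{A.3}$$

**Lemma A.1** (Hjort and Pollard, 1993). *Let $A_n$ be random convex functions such that $A_n(u)=\frac12u^{\mathrm T}Hu+u^{\mathrm T}B_n+o_P(1)$ for each $u$, where $H$ is positive definite and $B_n=O_P(1)$. Then $A_n$ attains its minimum with probability tending to one, and every minimizer is $-H^{-1}B_n+o_P(1)$.*

The next lemma supplies the counterexamples for both (W4) and (W5). Write $\bar Z_n=n^{-1}\sum_{i\le n}Z_i$.

**Lemma A.2.** *Let $\rho_n\to0$ and $1\le\ell_n\to\infty$. There are two problems with standard normal observations, $d=1$ and $V=1$, that have the following property. Fix a realization of the data and a subsequence along which $|\bar Z_n|/(\rho_n\ell_n)\to\infty$ and the $P_B$-law of $\sum_iy_iZ_i$ tends to $N(0,1)$. Then, for at least one of the two problems, the $P_B$-law of $\rho_n^{-1}(a_{nB}-a_n)$ does not tend to $N(0,1)$ along this subsequence.*

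**Proof.** For $u>0$ let $\lambda(u)=\inf\{\ell_n:\rho_n\le u\}$. This function is finite and non-increasing, it satisfies $1\le\lambda(\rho_n)\le\ell_n$, and $\lambda(u)\to\infty$ as $u\downarrow0$. Put $\Theta(u)=\int_u^1\lambda(v)v^{-1}\,dv$. Define odd functions $\phi_1,\phi_2$ by $\phi_j(0)=0$ and

$$\phi_1'(u)=1+\tfrac12\cos\Theta(|u|),\qquad\phi_2'(u)=1+\tfrac12\sin\Theta(|u|)\qquad(u\ne0).$$

We have $e^{i\Theta}=i\{v/\lambda(v)\}(e^{i\Theta})'$ almost everywhere, and $v/\lambda(v)$ is increasing. Integration by parts gives

$$\Big|\int_0^ue^{i\Theta(v)}\,dv\Big|\le 2u/\lambda(u)=o(u).$$

Thus $\phi_j'(0)=1$. Take

$$f_j(a,z)=\int_0^a\phi_j^{-1}(v)\,dv-\frac am\sum_{l=1}^mz_l .$$

Conditions (A1)–(A5) hold with $H=V=1$. The minimizers are $a_n=\phi_j(\bar Z_n)$ and $a_{nB}=\phi_j(\bar Z_n+\rho\sum_iy_iZ_i)$.

Fix $M$, and let $u=|\bar Z_n|$. For large $n$ in the subsequence, $|v-u|\le M\rho$ implies $v\ge u/2\ge\rho$. Hence $|\Theta(v)-\Theta(u)|\le2M\rho\ell_n/u\to0$. It follows that

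$$\rho^{-1}(a_{nB}-a_n)=\phi_j'(\bar Z_n)\sum_iy_iZ_i+o_{P_B}(1).$$

Convergence to $N(0,1)$ forces $\phi_j'(\bar Z_n)\to1$. This cannot hold for both $j$, because $(\phi_1'-1)^2+(\phi_2'-1)^2=1/4$ away from zero. □

**Proof of Theorem 2.1.** *Sufficiency.* Disjoint subsets give independent terms. So, for a centered real kernel $Y$,

$$E\Big[\Big(\sum_sw_sY(Z_s)\Big)^2\,\Big|\,w\Big]\le(1-\omega_0)EY^2. \tag{A.4}$$

If $Y$ has conditional mean zero given one argument, the factor $1-\omega_0$ may be replaced by $\omega_*$.

Apply (A.4) to $Y=D(\rho u,\cdot)-Q(\rho u)$, for which $EY^2=o(\rho^2)$ by (A.1). With (A.3) and (A5), this gives

$$\rho^{-2}\{Q_{nB}(\rho u)-Q_{nB}(0)\}=\tfrac12u^{\mathrm T}Hu+u^{\mathrm T}\rho^{-1}\sum_sw_sg_0(Z_s)+o_P(1).$$

The coefficient of $u$ is $O_P(1)$, again by (A.4). The same expansion holds for the uniform array. By Lemma A.1, $\rho^{-1}(a_{nB}-a_n)=-H^{-1}T_n+o_P(1)$. The last term of (A.2) is $o_P(1)$ by the second form of (A.4), so (2.2) follows.

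Let $X_n$ and $X_n'$ be the values of $\rho^{-1}(a_{nB}-a_n)$ for two independent arrays and the same data. Given the arrays, the vector $(\sum_iy_ig_1(Z_i),\sum_iy_i'g_1(Z_i))$ is a sum of independent centered terms. By (W1) and (W2), its dispersion matrix tends to $\operatorname{diag}(\Sigma,\Sigma)$ and Lindeberg's condition holds, both in probability. Hence $(X_n,X_n')$ converges in law to a pair of independent $N(0,V)$ vectors.

For bounded continuous $\chi$, the variable $E_B\chi(X_n)$ has mean $E\chi(X_n)$ and second moment $E\chi(X_n)\chi(X_n')$. It therefore converges in $L^2$ to $\int\chi\,dN(0,V)$. A countable convergence-determining class of functions $\chi$ gives consistency.

*Necessity.* For $f(a,z)=a^2/2-aY(z)$ we have $a_{nB}-a_n=\sum_s(w_s-N^{-1})Y(Z_s)$. First take $Y(z)=m^{-1}\sum_lz_l$, with observations of mean zero and variance one. Then $X_n=\sum_iy_iZ_i$ and $V=1$. Consistency implies that $(X_n,X_n')$ converges in law to a pair of independent standard normal variables.

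For normal observations, the characteristic functions of $X_n$ and $X_n+X_n'$ give

$$Ee^{-\theta^2|y|^2/2}\to e^{-\theta^2/2},\qquad Ee^{-\theta^2|y+y'|^2/2}\to e^{-\theta^2}\qquad(\theta\in\mathbb R).$$

So $|y|^2\to1$ and $|y+y'|^2\to2$ in probability. This proves (W2) and the first half of (W1).

For Laplace observations, the characteristic function at $\theta=\sqrt2$ gives $E\prod_i(1+y_i^2)^{-1}\to e^{-1}$. With $\mu=\max_i|y_i|$,

$$\prod_i(1+y_i^2)^{-1}\ge e^{-|y|^2}\exp\{\mu^2-\log(1+\mu^2)\}.$$

Since $|y|\to1$, this forces $\mu\to0$ in probability. Thus (W1) holds, and $\rho\to0$.

Suppose that $n\rho_n^2\to0$ along a subsequence. Put $\ell_n=\max\{1,(n\rho_n^2)^{-1/4}\}$ on this subsequence and $\ell_n=n$ elsewhere. For normal data, $|\bar Z_n|/(\rho_n\ell_n)\to\infty$ in probability along it. Pass to a further subsequence on which this convergence is almost sure, and on which the bootstrap laws converge almost surely for the mean and for both problems of Lemma A.2. This contradicts the lemma. So (W4) holds.

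Finally let $m\ge2$. Take $Z_i=(\xi_i,\zeta_i)$ with independent standard normal components, and

$$Y=m^{-1}\sum_l\xi_l+\sum_{j<l}\zeta_j\zeta_l.$$

Again $V=1$. Put $w_{ij}=\sum_{s\supset\{i,j\}}w_s$ and $\bar w=\binom m2/\binom n2$. Then

$$X_n=\sum_iy_i\xi_i+W_n,\qquad W_n=\rho^{-1}\sum_{i<j}(w_{ij}-\bar w)\zeta_i\zeta_j .$$

The two terms are independent given $w$. Since $|y|\to1$, characteristic functions show that $W_n\to0$ in probability.

Given $w$, the variable $W_n$ is a Gaussian quadratic form, so $E(W_n^4\mid w)\le81\{E(W_n^2\mid w)\}^2$. The Paley–Zygmund inequality then gives $E(W_n^2\mid w)\to0$ in probability. But

$$\rho^2E(W_n^2\mid w)=\sum_{i<j}w_{ij}^2-O(n^{-2}),\qquad\sum_{i<j}w_{ij}^2=\sum_j\binom j2\omega_j\ge\omega_*. \tag{A.5}$$

Together with (W4), this proves (W3). □

We turn to the almost sure results. By *block $k$* we mean the integers $2^k\le n<2^{k+1}$.

**Lemma A.3.** *Let $Y$ be a real symmetric kernel with $|Y|\le b$ and $EY^2\le v$. For $\nu\ge m$ and $\delta>0$, put $p=P(\sup_{n\ge\nu}|U_n(Y)-EY|>\delta)$. Then*

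$$p\le2\exp\Big\{-\frac{\nu\delta^2}{4m(v+b\delta)}\Big\}. \tag{A.6}$$

*If $\nu\delta\ge16mb$, then also*

$$p\le7\,\{v/(b\delta)\}^4. \tag{A.7}$$

**Proof.** Doob's inequality reduces the Chernoff bound for the supremum to that for $U_\nu(Y)$. By Hoeffding (1963, Section 5), the moment generating function of $U_\nu(Y)$ is at most that of a mean of $J=\lfloor\nu/m\rfloor\ge\nu/(2m)$ independent copies of $Y$. Bennett's (1962) bound therefore gives

$$p\le2\exp\{-Jv(2b)^{-2}\psi(2b\delta/v)\},\qquad\psi(u)=(1+u)\log(1+u)-u.$$

The inequality $\psi(u)\ge u^2/(2+2u/3)$ yields (A.6). The inequality $\psi(u)\ge u\log(u/e)$ yields $p\le2\{ev/(2b\delta)\}^{J\delta/(2b)}$. When $\nu\delta\ge16mb$ the exponent is at least 4. This proves (A.7) if the base is at most one, and otherwise (A.7) is trivial. □

**Lemma A.4.** *If the constants $\rho_n$ satisfy* (W5), *then $S_n=O(\rho_n)$ almost surely in every problem.*

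**Proof.** Let $Y$ be a coordinate of $g_0$, and let $v=EY^2$. For $n$ in block $k$ put $b=(2^k/\beta_k)^{1/2}$, so that $b^{-1}\le\sqrt2\rho_n$. Let $Y'=Y1\{|Y|\le b\}$. Since $EY=0$,

$$|U_n(Y)-\{U_n(Y')-EY'\}|\le b^{-1}\{U_n(Y^2)+v\}=O(\rho_n)\quad\text{a.s.}$$

By (A.6), the probability that $|U_n(Y')-EY'|>M/b$ for some $n$ in block $k$ is at most $2\exp\{-\beta_kM^2/(4m(v+M))\}$. For large $M$ this is summable in $k$. □

Now write

$$Q_n(a)-Q_n(0)=Q(a)+a^{\mathrm T}S_n+R_n(a),\qquad R_n(a)=U_n(D(a,\cdot))-Q(a). \tag{A.8}$$

Along a typical sample sequence, $n^{1/2}|S_n|$ is unbounded. We must therefore control the increments of $R_n$ over an unbounded number of cells of side $\rho_n$. The proof below rests on two observations. The bound $EL_r\le C_0r$ makes the failure probability for one cell so small that its square root is summable over blocks. In addition, distant cells are rarely needed.

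**Lemma A.5.** *Assume* (A1)–(A5), $\rho_n\to0$ *and* (W4). *Then for each $M\ge1$, almost surely,*

$$\sup\{|R_n(a)-R_n(a')|:\ |a|,|a'|\le M(|S_n|+\rho_n),\ |a-a'|\le M\rho_n\}=o(\rho_n^2).$$

**Proof.** Fix $\varepsilon\in(0,1)$. The constants $C,c$ in Steps 2 and 3 may depend on $\varepsilon$ and $M$, but not on $k,j,l$.

*Step 1: truncation.* Let $\Gamma=L_{r_0}+|g_0|$, which is square integrable. For block $k$, with $2^k\ge m$, put

$$\nu=2^k,\qquad b=\varepsilon\nu^{1/2}/(16m),\qquad I_k=1\{\Gamma\le b\}.$$

Define the centered truncated versions

$$R_n^k(a)=U_n(D(a,\cdot)I_k)-E\{D(a,\cdot)I_k\},\qquad S_n^k=U_n(g_0I_k)-E(g_0I_k).$$

For $n$ in block $k$, let $\gamma_n=U_n(\Gamma1\{\Gamma>b\})+E(\Gamma1\{\Gamma>b\})$. Then $|S_n-S_n^k|\le\gamma_n$, and $R_n-R_n^k$ is $\gamma_n$-Lipschitz on $\{|a|\le r_0\}$.

We have $\Gamma1\{\Gamma>b\}\le b^{-1}\Gamma^21\{\Gamma>b\}$. The strong law, applied at each fixed truncation level, therefore gives

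$$\gamma_n=o(\nu^{-1/2})\quad\text{a.s.} \tag{A.9}$$

Also put $\tau_k=\nu^{-1/2}E(\Gamma^31\{\Gamma\le\nu^{1/2}\})$. Summing a geometric series under the expectation shows that $\sum_k\tau_k\le CE\Gamma^2<\infty$.

*Step 2: a fixed scale and radius.* For integers $j,l\ge0$ let $h=2^j\nu^{-1/2}$ and $r=2^lh$. We consider only triples $(k,j,l)$ with $r\le r_0$. If $Y$ is a symmetric kernel with $|Y|\le L_rI_k$, then $|Y|\le b$ and, by (A.1),

$$EY^2\le(E|Y|)^{1/2}(E|Y|^3)^{1/2}\le(C_02^{j+l}\tau_k)^{1/2}.$$

Take $\delta=\varepsilon h$. Then $\nu\delta\ge16mb$ and $b\delta=\varepsilon^22^j/(16m)$. So (A.7) gives

$$P\Big(\sup_{n\ge\nu}|U_n(Y)-EY|>\varepsilon h\Big)\le C2^{2l-2j}\tau_k^2. \tag{A.10}$$

Choose a net of the ball $\{|a|\le r\}$ with mesh $\varepsilon h2^{-l}$ and at most $C4^{ld}$ points. Apply (A.10) to $Y=L_rI_k$, and to

$$Y=\{D(a,\cdot)-D(a',\cdot)\}I_k/(3h)$$

for all net points $a,a'$ with $|a-a'|\le3h$. The union $E_{kjl}$ of the exceptional events satisfies

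$$P(E_{kjl})\le C2^{(4d+2)l-2j}\tau_k^2. \tag{A.11}$$

Outside $E_{kjl}$, for every $n\ge\nu$, the function $R_n^k$ is Lipschitz on the ball with constant $2C_0r+\varepsilon h\le(2C_0+1)r$. Moving to the nearest net points then gives

$$|R_n^k(a)-R_n^k(a')|\le(4C_0+5)\varepsilon h^2\qquad(|a|,|a'|\le r,\ |a-a'|\le h). \tag{A.12}$$

*Step 3: the random radius.* For $l\ge2$ let

$$F_{kl}=\Big\{\sup_{n\ge\nu}|S_n^k|>2^{l-3}\nu^{-1/2}/M\Big\},$$

and let $F_{k0}$ and $F_{k1}$ be the whole space. Applying (A.6) to the coordinates of $g_0I_k$ gives $P(F_{kl})\le C\exp(-c2^l)$. By (A.11) and the Cauchy–Schwarz inequality,

$$\sum_{k,j,l}P(E_{kjl}\cap F_{kl})\le C\sum_k\tau_k\sum_j2^{-j}\sum_l2^{(2d+1)l}e^{-c2^l/2}<\infty.$$

Almost surely, therefore, none of the events $E_{kjl}\cap F_{kl}$ occurs once $k$ is large.

*Step 4: conclusion.* For $n$ in block $k$, choose the least $j\ge0$ with $h\ge M\rho_n$. Then choose the least $l\ge0$ with $r\ge M|S_n|+h$. By (W4), $h\le C_1\rho_n$ for a constant $C_1$ that does not depend on $\varepsilon$. Since $S_n\to0$ almost surely, $r\le r_0$ eventually.

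If $l\ge2$, minimality gives

$$M|S_n|>(2^{l-1}-1)h\ge2^{l-2}\nu^{-1/2}.$$

By (A.9), the event $F_{kl}$ therefore occurs for all large $n$. Hence $E_{kjl}$ does not occur, and (A.12) applies. The supremum in the lemma is then at most

$$(4C_0+5)\varepsilon h^2+\gamma_nh\le\{(4C_0+5)C_1^2\varepsilon+o(1)\}\rho_n^2 .$$

Let $\varepsilon\downarrow0$ along a sequence. □

We also use the following case of the combinatorial central limit theorem.

**Lemma A.6** (Hájek, 1961, Theorem 4.1). *Let $y_{ni}$ be constants with $\sum_iy_{ni}=0$, $\sum_iy_{ni}^2\to1$ and $\max_i|y_{ni}|\to0$. Let $c_{ni}$ be constants with $n^{-1}\sum_ic_{ni}\to0$, $n^{-1}\sum_ic_{ni}^2\to\sigma^2$ and*

$$\lim_{M\to\infty}\limsup_n\,n^{-1}\sum_ic_{ni}^21\{|c_{ni}|>M\}=0.$$

*If $\pi$ is a uniform random permutation, then $\sum_iy_{ni}c_{n\pi(i)}$ converges in law to $N(0,\sigma^2)$.*

**Proof of Theorem 2.3 and of sufficiency in Theorem 2.2.** Fix a realization of the data for which Lemma A.5 holds for all integers $M$, the countably many strong laws used below hold, and, under (W5), Lemma A.4 holds. Such realizations have probability one.

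Under (W5) put $b_n=-H^{-1}S_n$, which is $O(\rho)$. In the $C^2$ case, instead let $b_n$ be the solution near zero of $\nabla Q(b_n)=-S_n$. It exists for large $n$ by the inverse function theorem. In both cases $|b_n|\le C|S_n|$, and for each $u$,

$$Q(b_n+\rho u)-Q(b_n)+\rho u^{\mathrm T}S_n=\tfrac12\rho^2u^{\mathrm T}Hu+o(\rho^2).$$

This follows from (A5) in the first case and from continuity of the Hessian in the second. By (A.8) and Lemma A.5,

$$\rho^{-2}\{Q_n(b_n+\rho u)-Q_n(b_n)\}\to\tfrac12u^{\mathrm T}Hu. \tag{A.13}$$

Lemma A.1, applied to this deterministic sequence, gives

$$a_n-b_n=o(\rho). \tag{A.14}$$

By exchangeability we may relabel the indices by an independent uniform permutation $\pi$. For real numbers $c_s$ and $n\ge2m$, let $M_j$ be the average of $c_sc_t$ over ordered pairs with $|s\cap t|=j$. Then $|M_j|\le M_m=N^{-1}\sum_sc_s^2$.

Given $w$, the sum $\sum_sw_sc_{\pi s}$ has mean $N^{-1}\sum_sc_s$ and second moment $\sum_j\omega_jM_j$. The square of the mean is $\sum_j\omega_j^\circ M_j$, where the $\omega_j^\circ$ belong to the uniform array. Hence

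$$E_B\Big[\Big(\sum_s(w_s-N^{-1})c_{\pi s}\Big)^2\,\Big|\,w\Big]=\sum_{j=1}^m(\omega_j-\omega_j^\circ)(M_j-M_0). \tag{A.15}$$

First let $c_s$ be a coordinate of $g_2(Z_s)$. Each $M_j$ is a U-statistic with an integrable kernel, so $M_0,M_1\to0$ and $M_m=O(1)$. By (A.3), the right side of (A.15) is $o_P(\rho^2)$. Thus

$$T_n=m\sum_iy_ig_1(Z_i)+o_{P_B}(1).$$

By the strong law, the numbers $c_{ni}=\theta^{\mathrm T}g_1(Z_i)$ satisfy the conditions of Lemma A.6 for every $\theta\in\mathbb R^d$. The conditions on $y$ hold in probability by (W1). Conditioning on $w$ and passing to subsequences, we find that the $P_B$-law of $T_n$ tends to $N(0,m^2\Sigma)$.

Next let $c_s=D(b_n+\rho u,Z_s)-D(b_n,Z_s)$. For each rational $r\in(0,r_0]$ and all large $n$, (A.1) gives $M_m\le\rho^2|u|^2U_n(L_r^2)$. Since $EL_r^2\to0$ as $r\downarrow0$, we have $M_m=o(\rho^2)$. By (A.3) and (A.15),

$$\sum_s(w_s-N^{-1})c_s=o_{P_B}(\rho^2).$$

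Combining this with (A.13) gives

$$\rho^{-2}\{Q_{nB}(b_n+\rho u)-Q_{nB}(b_n)\}=\tfrac12u^{\mathrm T}Hu+u^{\mathrm T}T_n+o_{P_B}(1).$$

Lemma A.1 under $P_B$, together with (A.14), yields $\rho^{-1}(a_{nB}-a_n)=-H^{-1}T_n+o_{P_B}(1)$. This proves strong consistency in both cases.

For the last assertion of Theorem 2.3, note that (A.14) does not involve the weights, so we may take $\rho_n=n^{-1/2}$. If the Hessian is Hölder continuous at zero with exponent $\alpha>0$, then $b_n+H^{-1}S_n=O(|S_n|^{1+\alpha})$. This is $o(n^{-1/2})$ almost surely, because Lemma A.4 gives $S_n=O((n^{-1}\log n)^{1/2})$. □

**Proof of necessity in Theorem 2.2.** A universally strongly consistent scheme satisfies (W1)–(W4) by Theorem 2.1. Suppose that (W5) fails.

Split the positive integers into consecutive finite intervals such that $e^{-i\beta_k}$ has sum at least one over the $i$th interval. This produces constants $C_k\to\infty$ with $\sum_ke^{-C_k\beta_k}=\infty$. The series also diverges over the $k$ of one parity, and we keep only these.

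Let $n_k$ attain the minimum that defines $\beta_k$, and put $c_k=(C_k/2)^{1/2}$. Take standard normal observations. Since $n_k\ge2n_{k-2}$, the sum of the $Z_i$ with $n_{k-2}<i\le n_k$ is normal with variance at least $n_k/2$. By symmetry and the bound $1-\Phi(v)\ge ce^{-v^2}$,

$$P\big(|\bar Z_{n_k}|\ge c_k\rho_{n_k}\mid Z_1,\ldots,Z_{n_{k-2}}\big)\ge1-\Phi\big(c_k(2\beta_k)^{1/2}\big)\ge ce^{-C_k\beta_k}.$$

By Lévy's conditional Borel–Cantelli lemma, $|\bar Z_{n_k}|\ge c_k\rho_{n_k}$ infinitely often, almost surely.

Put $\ell_n=\max(1,c_k^{1/2})$ on block $k$, for every $k$. Almost surely there is then a subsequence along which $|\bar Z_n|/(\rho_n\ell_n)\to\infty$. The scheme is strongly consistent for the mean, so by Lemma A.2 it cannot be strongly consistent for both problems of that lemma. This is a contradiction. □

**Proof of Corollary 2.1.** Write $\tilde q_i=q_i-1/n$. The hypotheses give $|q|^2=|\tilde q|^2+1/n=O_P(\rho^2)$ and $\max_iq_i\to0$ in probability. By (A.5), $\omega_*\le\sum_{i<j}w_{ij}^2$.

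(a) The array $w$ is the law of $m$ independent draws from $q$, conditioned on being distinct. They are distinct with probability at least $1-m^2\max_iq_i$, even given the first draw. Hence $x_i+1/n=q_i\{1+o_P(1)\}$ uniformly in $i$. So $|x-\tilde q|=o_P(\rho)$, which gives (W1) and (W2). Also $w_{ij}\le\{m^2+o_P(1)\}q_iq_j$ uniformly. Thus $\omega_*=O_P(\rho^4)$, which gives (W3).

(b) Here $w_s=\binom{n-1}{m-1}^{-1}\sum_{i\in s}q_i$. Direct counting gives

$$x_i=\frac{n-m}{m(n-1)}\,\tilde q_i,\qquad w_{ij}\le C\Big(\frac{q_i+q_j}{n}+\frac1{n^2}\Big).$$

The first relation gives (W1) and (W2) with the constants $\rho_n/m$. The second gives $\omega_*\le C(|q|^2/n+n^{-2})=o_P(\rho^2)$. □

**Proof of Corollary 2.2.** (a) Let $\Delta$ be the largest number in question. By the Cauchy–Schwarz inequality,

$$m^2|x|^2\le\sum_i\Big(\sum_{s\ni i}w_s\Big)^2\le m\Delta\sum_sw_s^2\le m\Delta\,\omega_*.$$

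Conditions (W1) and (W3) now force $\Delta\to\infty$ in probability.

(b) Here $|x|^2=1/K-1/n$, $\max_i|x_i|\le1/K$ and $\omega_*=m/(K\Delta)$. Condition (W1) forces $\rho_n\sim|x|$, and then (W4) is equivalent to $\limsup K/n<1$. In that case $\rho_n^2$ is of order $1/K$, so (W3) is equivalent to $\Delta\to\infty$. Since $K>\Delta$, the second half of (W1) then holds as well. Condition (W2) follows from exchangeability. □

## References

Arcones, M.A., Giné, E., 1989. The bootstrap of the mean with arbitrary bootstrap sample size. Ann. Inst. H. Poincaré Probab. Statist. 25, 457–481.

Arcones, M.A., Giné, E., 1992. On the bootstrap of M-estimators and other statistical functionals. In: LePage, R., Billard, L. (Eds.), Exploring the Limits of Bootstrap. Wiley, New York, pp. 13–48.

Bennett, G., 1962. Probability inequalities for the sum of independent random variables. J. Amer. Statist. Assoc. 57, 33–45.

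Bickel, P.J., Freedman, D.A., 1981. Some asymptotic theory for the bootstrap. Ann. Statist. 9, 1196–1217.

Blom, G., 1976. Some properties of incomplete U-statistics. Biometrika 63, 573–580.

Bose, A., 1998. Bahadur representation of $M_m$ estimates. Ann. Statist. 26, 771–777.

Bose, A., Chatterjee, S., 2003. Generalized bootstrap for estimators of minimizers of convex functions. J. Statist. Plann. Inference 117, 225–239.

Bose, A., Chatterjee, S., 2018. U-Statistics, $M_m$-Estimators and Resampling. Springer, Singapore.

Diaconis, P., Freedman, D., 1984. Asymptotics of graphical projection pursuit. Ann. Statist. 12, 793–815.

Dümbgen, L., Del Conte-Zerial, P., 2013. On low-dimensional projections of high-dimensional distributions. IMS Collections 9, 91–104.

Giné, E., Zinn, J., 1989. Necessary conditions for the bootstrap of the mean. Ann. Statist. 17, 684–691.

Haberman, S.J., 1989. Concavity and estimation. Ann. Statist. 17, 1631–1661.

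Hájek, J., 1961. Some extensions of the Wald–Wolfowitz–Noether theorem. Ann. Math. Statist. 32, 506–523.

Han, Q., 2022. Multiplier U-processes: sharp bounds and applications. Bernoulli 28, 87–124.

Hjort, N.L., Pollard, D., 1993. Asymptotics for minimisers of convex processes. Research report, University of Oslo. arXiv:1107.3806.

Hoeffding, W., 1952. The large-sample power of tests based on permutations of observations. Ann. Math. Statist. 23, 169–192.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

Hušková, M., Janssen, P., 1993. Generalized bootstrap for studentized U-statistics: a rank statistic approach. Statist. Probab. Lett. 16, 225–233.

Janson, S., 1984. The asymptotic distributions of incomplete U-statistics. Z. Wahrsch. Verw. Gebiete 66, 495–505.

Mason, D.M., Newton, M.A., 1992. A rank statistics approach to the consistency of a general bootstrap. Ann. Statist. 20, 1611–1624.

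Niemiro, W., 1992. Asymptotics for M-estimators defined by convex minimization. Ann. Statist. 20, 1514–1533.

Præstgaard, J., Wellner, J.A., 1993. Exchangeably weighted bootstraps of the general empirical process. Ann. Probab. 21, 2053–2086.

Serfling, R.J., 1980. Approximation Theorems of Mathematical Statistics. Wiley, New York.

Stone, C.J., 1977. Consistent nonparametric regression. Ann. Statist. 5, 595–620.

van der Vaart, A.W., Wellner, J.A., 1996. Weak Convergence and Empirical Processes. Springer, New York.
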